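# Collaborative Filtering by Reconciling User and Item Similarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-clustering algorithms compute similarities between users and similarities between items, and use the two separately. We ask what they determine jointly. We work in the model of Zhu, Wu, Ying and Srikant, with order $M$ users and items, $K$ clusters on each side, and a few information-rich entities in each cluster. For random block preferences on at least three rating levels, we prove that requiring user-based and item-based predictions to agree gives a linear system with a one-dimensional solution space and a constant spectral gap. This yields a polynomial-time algorithm that recovers all preferences from $O(M\log M+\sqrt{MK^3\log M})$ noisy ratings, where the original guarantee needs more than $M\sqrt K$. In particular, the optimal order $M\log M$ is attained for $K\le M^{1/3}$. We also prove a lower bound for low-degree estimators. For every polynomial growth rate of $K$, its exponent is matched by the better of our algorithm and pairwise comparison.

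## 1. Introduction

A recommender system predicts the missing entries of a sparse rating matrix whose rows are users and whose columns are items. Zhu, Wu, Ying and Srikant [1] studied this task when users and items form clusters, and each cluster contains a few *information-rich* entities with many more ratings than the *information-sparse* majority. Their algorithm matches each entity to a similar rich entity and then takes majority votes.

The matching requires a sparse user to share rated items with a rich user of her own cluster. With fewer than about $M\sqrt K$ ratings in total, she typically shares none. The rich users can still be compared with one another, and so can the rich items. This leaves two small similarity matrices, and each suggests a way to predict.

**User-based prediction.** Given a table $Z$ of preferences and user similarities $S$, combine the opinions of similar users to obtain $SZ$.

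**Item-based prediction.** Given item similarities $T$, combine the opinions on similar items to obtain $ZT$.

If $A$ is the true table, then $S=AA^\top$ and $T=A^\top A$, so the two predictions agree at $Z=A$. *Does their agreement determine the preferences?*

With two rating levels it does not, since every matrix with the singular vectors of $A$ is a solution. With three or more levels, similarities can also be computed between different levels, which gives a second equation. We show that the two equations determine $A$ up to scale, and that they do so stably.

### 1.1 Prior Work

The co-clustering guarantee of [1] needs about $\max\{M\sqrt K,K^2\}$ ratings once all its conditions are counted. Under uniform sampling, the efficient algorithms of Xu et al. [2] find the clusters from about $M\min\{K,\sqrt M\}$ ratings, subject to an incoherence condition. Exhaustive least squares has vanishing mean squared error from $\omega(K^2+M\log K)$ ratings [3].

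The ratings given by rich users form $M$ samples from a mixture of $K$ distributions in dimension $\Theta(K)$. If those users rate a fraction $\beta$ of the items, the spectral threshold of this mixture is $\beta^2M\approx K$. Low-degree lower bounds of spectral type are known for Gaussian clustering and biclustering [4], and for Gaussian clustering with missing entries [5]. In dimension $K$ with $M\gg K^2$, the algorithms in those papers do not reach the threshold. The tensor method of Li and Liu [6] handles small separations but needs a large polynomial number of samples. For Gaussian mixtures with orthogonal means, Carpentier and Verzelen [7] proved that the low-degree threshold is strictly higher, corresponding to $\beta^4M\approx1$. We reach the spectral threshold by using the fact that the user mixture and the item mixture share one matrix of means.

Reconstructing a matrix from $AA^\top$ and $A^\top A$ was studied by Erdős, Gemulla and Terzi [8] and by Weighill et al. [9]. Their spectral methods pair individual singular vectors, which is sensitive to eigenvalue spacings.

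Our proofs borrow several ideas. Approximate solutions of a commutation equation are banded in the eigenbases, as in spectral graph matching [10]. Decoupling a random tensor product and comparing it with Gaussian matrices is a technique from the study of quantum expanders [11, 12]. The lower bound uses the cumulant method of Schramm and Wein [13], with conditioning on the labels as in [4].

### 1.2 Our Results

1. For random block preferences on at least three levels, the agreement equations have a constant spectral gap. They tolerate arbitrary errors of small constant spectral norm in the similarities (Theorem 1).
2. A polynomial-time algorithm recovers all preferences when $\beta K\ge C\log M$ and $\beta^2M\ge CK\log M$ (Theorem 2). This improves on [1] by a polynomial factor for $K=M^\kappa$ with $0<\kappa<1/2$.
3. We prove a low-degree lower bound for the same distribution of instances (Theorem 3). The upper and lower bounds on the number of ratings have the same exponent for every $0<\kappa<1$ (Theorem 4).

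## 2. Model

There are $M$ sparse items and $U=\Theta(M)$ sparse users, in addition to the rich entities. Each side has $K=\lfloor M^\kappa\rfloor$ clusters, where $0<\kappa<1$ is fixed. Ratings take values in $\{1,\dots,G\}$, where $G$ is fixed.

**Condition 1 (Random Blocks).** The $K\times K$ matrix $\Theta$ has independent uniform entries in $\{1,\dots,G\}$. The preference matrix $\mathbf B$ has entries $b_{um}=\Theta_{k(u),l(m)}$, where $k(u)$ and $l(m)$ are the cluster labels. The labels of sparse entities are uniform, independent of each other and of $\Theta$.

**Condition 2 (Biased Rating).** Independently for each pair $(u,m)$, the rating $r_{um}$ equals $b_{um}$ with a fixed probability $p>1/G$, and is otherwise uniform on the remaining levels.

**Condition 3 (Heterogeneous Entities).** Each cluster contains a fixed set of between $2$ and $\eta$ rich entities, where $\eta$ is a constant. Independently of everything else, each rating is observed with probability $\beta$ if its user or its item is rich, and with probability $\alpha\le\beta$ otherwise.

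The observed ratings form the matrix $\mathbf R$. Their expected number is
$$N=\Theta(\alpha M^2+\beta KM).$$

### 2.1 Remarks on the conditions

1. This is the co-clustering model of [1] with independent blocks, the example given there of its separability conditions. Our cluster sizes are equal up to a factor $1+o(1)$.
2. The algorithm knows the parameters and which entities are rich. When $\alpha=o(\beta)$, as in [1], the rich entities can be found by counting ratings.
3. Put $\rho=p-\frac{1-p}{G-1}>0$. Condition 2 says that a rating is truthful with probability $\rho$ and uniform on all $G$ levels otherwise.

## 3. Main Results

An event occurs *asymptotically* if its probability tends to one as $M\to\infty$.

### 3.1 What the Similarities Determine

For $G\ge3$, let $q=2/G$ and define two scores on the rating levels:
$$\phi_1(g)=\frac{\mathbf 1_{g\le2}-q}{\sqrt{q(1-q)}},\qquad \phi_2(g)=\frac{\mathbf 1_{g=1}-\mathbf 1_{g=2}}{\sqrt q}.$$
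Both have mean zero and variance one at a uniform level. Applying them entrywise, define for $a=1,2$
$$A_a=\phi_a(\Theta)/\sqrt K,\qquad S_a=A_1A_a^\top,\qquad T_a=A_a^\top A_1 .$$
Thus $S_a$ holds similarities between user clusters, and $T_a$ holds similarities between item clusters. The *disagreement* of a $K\times K$ matrix $Z$ is
$$\mathcal D(Z)=\Big(\sum_{a=1}^2\|S_aZ-ZT_a\|_F^2\Big)^{1/2}.$$
By associativity, $\mathcal D(A_1)=0$.

**Theorem 1.** *Assume Condition 1 and $G\ge3$. There is a constant $c_0>0$ such that, asymptotically,*
$$\mathcal D(Z)\ge c_0\|Z\|_F\quad\text{for all }Z\text{ with }\langle Z,A_1\rangle=0 .$$
*On this event, let $\hat{\mathcal D}$ be formed from any matrices $\hat S_a,\hat T_a$ within spectral norm $\xi$ of $S_a,T_a$. Then every minimizer $\hat Z$ of $\hat{\mathcal D}$ subject to $\|Z\|_F=1$ satisfies*
$$\min_\pm\big\|\hat Z\pm A_1/\|A_1\|_F\big\|_F\le 9\xi/c_0 .$$

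Note that the tolerated error does not shrink with $K$, although the eigenvalues of $S_1$ have average spacing $O(1/K)$. Any pair of levels can play the role of $\{1,2\}$.

### 3.2 Reconciliation for Recommendation

**Theorem 2.** *Assume Conditions 1–3 and $G\ge3$. There is a constant $C_0$ such that, if*
$$\beta K\ge C_0\log M\quad\text{and}\quad\beta^2M\ge C_0K\log M,$$
*then the polynomial-time algorithm of Section 4 recovers $\mathbf B$ asymptotically, whatever the value of $\alpha$.*

Note that with $\alpha\le\beta K/M$, the theorem needs only
$$N=O\big(M\log M+\sqrt{MK^3\log M}\big).$$
For $K\le M^{1/3}$ this is $O(M\log M)$, which is optimal among all algorithms. Indeed, if $N\le cM\log M$ for a small constant $c$, each sparse user independently has no rating with probability at least $M^{-1/2}$. Asymptotically, some user then has none.

### 3.3 The Number of Ratings Needed

An *estimator of degree $D$* is a sum of functions, each depending on the values of at most $D$ observed ratings. The functions may depend arbitrarily on the set of observed positions and on the labels of the rich entities.

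Fix a sparse user $u_0$, a sparse item $m_0$, and a score $\chi$ with mean zero and variance one at a uniform level. Let
$$\mathrm{Corr}_D^2=\sup_{f\text{ of degree }D}\frac{(E[f\,\chi(b_{u_0m_0})])^2}{E[f^2]}.$$
If this tends to zero, degree $D$ gives no asymptotic improvement in mean squared error over predicting the constant $0$.

**Theorem 3.** *Assume Conditions 1–3, $G\ge2$ and $p<1$. Let $0<\alpha_*\le\beta_*$ satisfy*
$$K^{-1}\le\beta_*\le K^{-1/2},\qquad \beta_*^2M\le K,\qquad \alpha_*\beta_*M\le\min\{1,K^2/M\}. \tag{1}$$
*Fix $\epsilon>0$, and suppose $\alpha\le M^{-\epsilon}\alpha_*$ and $\beta\le M^{-\epsilon}\beta_*$. Then $\mathrm{Corr}_D^2=O(M^{-\epsilon/2})$ for $D\le M^{c\epsilon}$, where $c>0$ is a constant.*

Note that for $1/3<\kappa\le1/2$ and $\alpha\le\beta K/M$, Theorems 2 and 3 both place the threshold at $\beta\approx\sqrt{K/M}$. To cover every $\kappa$, define
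$$N_*=\max\Big\{M,\ K^2,\ \min\big\{M\sqrt K,\ \sqrt{MK^3}\big\}\Big\}.$$

**Theorem 4.** *Assume Conditions 1–3, $G\ge3$ and $p<1$.*

*(i) There are $\alpha,\beta$ with $N=O(N_*\log M)$ for which a polynomial-time algorithm recovers $\mathbf B$ asymptotically.*

*(ii) Fix $\epsilon>0$. For all $\alpha,\beta$ with $N\le M^{-\epsilon}N_*$, we have $\mathrm{Corr}_D^2\to0$ for $D\le M^{c\epsilon}$.*

Low-degree bounds are standard evidence of computational hardness [13], but they do not exclude every polynomial-time algorithm. In this sense, Table 1 shows a gap between statistics and computation exactly when $1/3<\kappa<2/3$.

| Range of $\kappa$ | Guarantee of [1] | Theorem 4 | Unlimited computation [3] |
|---|---|---|---|
| $(0,1/3]$ | $M\sqrt K$ | $M$ | $M$ |
| $[1/3,1/2]$ | $M\sqrt K$ | $\sqrt{MK^3}$ | $M$ |
| $[1/2,2/3]$ | $M\sqrt K$ | $M\sqrt K$ | $K^2$ |
| $[2/3,1)$ | $K^2$ | $K^2$ | $K^2$ |

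*Table 1: Numbers of ratings, ignoring subpolynomial factors. The last column is for vanishing mean squared error.*

## 4. Algorithm

Let $\pi_{um}\in\{\alpha,\beta\}$ be the probability of observing $(u,m)$. Put $R^a_{um}=\phi_a(r_{um})/(\rho\pi_{um})$ if the rating is observed, and $R^a_{um}=0$ otherwise. Then $E[R^a_{um}\mid\mathbf B]=\phi_a(b_{um})$ whenever $\pi_{um}>0$. For a set $\mathcal N$ of items and a set $\mathcal F$ of users, define the similarities
$$\sigma^a_{u,v}(\mathcal N)=\frac1{|\mathcal N|}\sum_{m\in\mathcal N}R^1_{um}R^a_{vm},\qquad \sigma^a_{m,n}(\mathcal F)=\frac1{|\mathcal F|}\sum_{u\in\mathcal F}R^a_{um}R^1_{un}.$$
Split the sparse users into fixed halves $\mathcal F_1,\mathcal F_2$, and the sparse items into fixed halves $\mathcal N_1,\mathcal N_2$.

---

**Similarity Reconciliation for Recommendation (SRR)**

(i) Put two rich users in the same cluster if $\sigma^1_{u,v}(\mathcal N_1)>1/2$. Cluster the rich items likewise, using $\mathcal F_1$. Let $u_k,u_k'$ be the first two rich users of cluster $k$, and let $m_l,m_l'$ be the first two rich items of cluster $l$.

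(ii) For $a=1,2$, set $\hat S_a(k,k')=\sigma^a_{u_k,u'_{k'}}(\mathcal N_1)$ and $\hat T_a(l,l')=\sigma^a_{m'_l,m_{l'}}(\mathcal F_1)$.

(iii) Find a minimizer $\hat Z$ of $\hat{\mathcal D}$ with $\|\hat Z\|_F=1$, signed so that $\sum_{k,l}\hat Z_{kl}R^1_{u_km_l}\ge0$. Round each entry of $K\hat Z$ to the nearer value of $\phi_1$, and call the result $\hat\Phi$.

(iv) For each $l$, let $\mathcal C_l$ contain the items $m\in\mathcal N_2$ with $K^{-1}\sum_k\hat\Phi_{kl}R^1_{u_km}>1/2$. Let $\tilde\Theta_{kl}$ be the most frequent rating of $u_k$ on $\mathcal C_l$, breaking ties arbitrarily.

(v) Assign each $u\in\mathcal F_2$ to the cluster $k$ that maximizes $K^{-1}\sum_l\phi_1(\tilde\Theta_{kl})R^1_{um_l}$.

(vi) Repeat (ii)–(v) with the halves exchanged. Then repeat both runs with users and items exchanged. Every entity now has a label. Estimate $\Theta_{kl}$ by the most frequent rating of $u_k$ on the sparse items of cluster $l$.

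---

Step (iii) computes a least singular vector of a $2K^2\times K^2$ matrix, so SRR runs in polynomial time.

## 5. Proofs

### 5.1 Notation and Standard Tools

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Constants $c,C>0$ may depend on $G,p,\eta$ and the bounds on $U/M$.

**Random matrices** [14]. Asymptotically, $\|A_1\|,\|A_2\|\le3$. The empirical distribution function of the eigenvalues of $S_1$ converges uniformly, in probability, to the Marchenko–Pastur law. That law has density at most $1/(\pi\sqrt x)$. Hoeffding's inequality also gives, asymptotically,
$$\max_{k,k'}|(S_1-I)_{kk'}|=o(1),\qquad\max_{l,l'}|(T_1-I)_{ll'}|=o(1), \tag{2}$$
and shows that all row and column sums of $A_1$ are $o(\sqrt K)$.

**Bernstein's inequalities** [15]. Suppose $n$ independent variables have absolute values and second moments at most $s$. Then their average satisfies
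$$\Pr(|\text{average}-\text{mean}|\ge1/4)\le2e^{-cn/s}. \tag{3}$$
Suppose $n$ i.i.d. $K\times K$ matrices $W$ have $\|W\|$, $\|EWW^\top\|$ and $\|EW^\top W\|$ at most $s$. Then, with probability at least $1-M^{-1}$,
$$\|\text{average}-EW\|\le C\big(\sqrt{s\log M/n}+s\log M/n\big). \tag{4}$$

**Decoupling and comparison.** Let $\varepsilon_i,\varepsilon'_i$ be independent uniform signs, and let $\gamma_i$ be independent standard Gaussians. For any seminorm on a finite-dimensional space, any $r\ge1$, and scalars $|a_i|\le a$,
$$\Big\|\sum_{i\ne j}\varepsilon_i\varepsilon_jw_{ij}\Big\|_{L^r}\le4\Big\|\sum_{i,j}\varepsilon_i\varepsilon'_jw_{ij}\Big\|_{L^r},\qquad \Big\|\sum_i\varepsilon_ia_iw_i\Big\|_{L^r}\le2a\Big\|\sum_i\gamma_iw_i\Big\|_{L^r}. \tag{5}$$
See [16, Theorem 8.11] and [17, Section 4.2].

**The Haagerup–Thorbjørnsen inequality.** Let $Y_j$ be independent $n\times n$ matrices with independent $N(0,1/n)$ entries. Let $H_j$ be fixed square matrices of size at most $e^n$. For $1\le r\le n$,
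$$\Big\|\sum_jH_j\otimes Y_j\Big\|_{L^r}\le C\max\Big\{\Big\|\sum_jH_j^\top H_j\Big\|,\ \Big\|\sum_jH_jH_j^\top\Big\|\Big\}^{1/2}. \tag{6}$$
To obtain this form, scale the maximum to $1$ and call the sum $W$. For complex Gaussians, [12, Theorem 3.3] gives $E\exp(tW^*W)\preceq e^{4t+4t^2/n}I$ for $0\le t\le n/2$. Taking traces at $t=n/2$ gives $E\exp(n\|W\|^2/2)\le e^{5n}$, which implies (6). The real case follows by taking real parts.

### 5.2 Proof of Theorem 1

Let $L$ be a large fixed integer, to be chosen in Step 4. The constants $C$ in this proof do not depend on $L$.

Condition on $A_1$, and assume it has the properties listed in Section 5.1. Then $(A_2)_{kl}=\varepsilon_{kl}a_{kl}$ with independent uniform signs $\varepsilon_{kl}$. Since $\phi_2^2=1+\tau\phi_1$ with $\tau=\sqrt{(1-q)/q}$,
$$a_{kl}^2=\frac1K+\frac{\tau}{\sqrt K}(A_1)_{kl}\le\frac CK . \tag{7}$$
In particular, every row and column of $(a_{kl}^2)$ sums to $1+o(1)$.

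**Step 1: the first equation confines $Z$ to a band.** Take a singular value decomposition of $A_1$. Split the ordered singular values into $L$ consecutive runs, each of size $\lfloor K/L\rfloor$ or $n=\lceil K/L\rceil$. Let $P_i$ and $Q_i$ project onto the left and right singular vectors of run $i$, so that $P_iA_1=A_1Q_i$.

An interval of length $L^{-2}$ has Marchenko–Pastur mass at most $2/(\pi L)$. Asymptotically, no such interval contains the squares of a whole run. Squared singular values in nonadjacent runs therefore differ by at least $L^{-2}$.

Define the orthogonal projection $\Pi Z=\sum_{|i-j|\le1}P_iZQ_j$, and call $Z$ *banded* if $\Pi Z=Z$. The matrix $A_1$ is banded. In the singular bases, the map $Z\mapsto S_1Z-ZT_1$ multiplies each entry by a difference of squared singular values. Hence
$$\|Z-\Pi Z\|_F\le L^2\,\mathcal D(Z). \tag{8}$$

It remains to study the second equation for banded $Z$:
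$$\|S_2Z-ZT_2\|_F^2=\|A_1A_2^\top Z\|_F^2+\|ZA_2^\top A_1\|_F^2-2\langle A_1A_2^\top Z,\ ZA_2^\top A_1\rangle. \tag{9}$$

**Step 2: the square terms.** For a fixed unit vector $x$, the coordinates of $A_2^\top x$ are independent and centered, with subgaussian norm at most $C/\sqrt K$. By (2) and the row sums of (7),
$$E\|A_1A_2^\top x\|^2=\sum_{k,l}x_k^2a_{kl}^2(T_1)_{ll}=1+o(1).$$
By the Hanson–Wright inequality [15], a deviation larger than $s\le1$ has probability at most $2e^{-cKs^2}$.

Take a $1/4$-net, of size at most $9^{3n}$, of the unit sphere in the range of $P_{i-1}+P_i+P_{i+1}$. A union bound with $s=C/\sqrt L$ shows that, asymptotically,
$$\big|\|A_1A_2^\top x\|^2-\|x\|^2\big|\le CL^{-1/2}\|x\|^2$$
throughout each of these $L$ ranges.

If $Z$ is banded, the columns of $ZQ_i$ lie in the $i$-th range. Summing over columns and over $i$ gives
$$\|A_1A_2^\top Z\|_F^2\ge(1-CL^{-1/2})\|Z\|_F^2.$$
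By transposition, the second square in (9) satisfies the same bound.

**Step 3: the cross term.** Let $Z$ be banded and orthogonal to $A_1$. Put $V=ZA_1^\top$ and $V'=A_1^\top Z$. Both have trace zero and Frobenius norm at most $3\|Z\|_F$. They are block tridiagonal with respect to $(P_i)$ and $(Q_i)$, respectively. The inner product in (9) equals
$$\langle V,A_2V'A_2^\top\rangle=\sum_{k,k',l,l'}V_{kk'}V'_{ll'}(A_2)_{kl}(A_2)_{k'l'} .$$
By (7), the terms with $(k,l)=(k',l')$ sum to
$$\frac{\operatorname{tr}V\operatorname{tr}V'}{K}+\frac\tau{\sqrt K}\sum_{k,l}V_{kk}(A_1)_{kl}V'_{ll}=O(K^{-1/2})\|Z\|_F^2 .$$

Let $\Delta$ be the supremum of the sum of the remaining terms over all block tridiagonal $V,V'$ of unit Frobenius norm. It is a seminorm of an off-diagonal quadratic expression in the signs. Take $r=\lceil\log K\rceil$. Apply the first inequality of (5), and then apply the second to each copy of the signs. This gives
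$$\|\Delta\|_{L^r}\le C\Big\|\sup_{V,V'}\langle V,\Gamma V'\Gamma'^\top\rangle\Big\|_{L^r},$$
where $\Gamma,\Gamma'$ are independent matrices with independent $N(0,1/K)$ entries.

By rotational invariance, we may write everything in the singular bases of $A_1$. Split $V$ and $V'$ into their three block diagonals. For offsets $d,d'\in\{-1,0,1\}$, the resulting form is
$$\sum_{i,j}\big\langle V_{i,i+d},\ \Gamma_{ij}V'_{j,j+d'}\Gamma'^\top_{i+d,j+d'}\big\rangle,$$
where subscripts now denote blocks. Pad every Gaussian block to size $n\times n$ with fresh entries. The supremum of this form is then at most
$$\Big\|\sum_{i,j}e_ie_j^\top\otimes\Gamma'_{i+d,j+d'}\otimes\Gamma_{ij}\Big\|,\qquad e_i,e_j\in\mathbb R^L .$$

Condition on $\Gamma'$ and apply (6) with $H_{ij}=e_ie_j^\top\otimes\Gamma'_{i+d,j+d'}$. The conditional $L^r$ norm is at most
$$C\sqrt{n/K}\,\sqrt L\,\max_{i,j}\|\Gamma'_{ij}\|.$$
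By (6) with a single scalar coefficient, the maximum has $L^r$ norm at most $CL^{2/r}\sqrt{n/K}$. Summing over the nine pairs of offsets gives $\|\Delta\|_{L^r}\le CL^{-1/2}$ for large $K$. By Markov's inequality, $\Delta\le eCL^{-1/2}$ with probability at least $1-1/K$.

**Step 4: the gap.** Fix $L$ so large that Steps 2 and 3 give, asymptotically,
$$\|S_2Z-ZT_2\|_F\ge\|Z\|_F\quad\text{for all banded }Z\perp A_1.$$
Let $Z\perp A_1$ have unit norm. Then $\Pi Z\perp A_1$. Using (8) and $\|S_2\|,\|T_2\|\le9$,
$$\mathcal D(Z)\ge\|\Pi Z\|_F-18\|Z-\Pi Z\|_F\ge1-19L^2\,\mathcal D(Z).$$
The first claim follows with $c_0=1/(20L^2)$.

For the second claim, $|\hat{\mathcal D}-\mathcal D|\le3\xi$ on the unit sphere. Comparing $\hat Z$ with $A_1/\|A_1\|_F$ gives $\mathcal D(\hat Z)\le6\xi$. The component of $\hat Z$ orthogonal to $A_1$ thus has norm at most $6\xi/c_0$. The distance in the theorem is at most $\sqrt2$ times this norm. $\square$

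### 5.3 Proof of Theorem 2

Condition on a matrix $\Theta$ for which (2), the bounds $\|A_a\|\le3$ and Theorem 1 hold. By symmetry, it suffices to analyze one run of steps (ii)–(v).

**Rich entities.** The similarity of two rich users averages $\Theta(M)$ independent terms. By (2), its mean is $1+o(1)$ within a cluster and $o(1)$ across clusters. Apply (3) with $s=C/\beta^2$ and take a union bound. The same argument applies to rich items, so step (i) succeeds asymptotically. We may therefore analyze the other steps with the true representatives, which are deterministic.

**Similarities.** For a sparse item $m$, let $y=(R^1_{u_km})_k$ and $y'=(R^a_{u'_km})_k$. These vectors are independent given the label of $m$. Hence $\hat S_a$ is an average of i.i.d. matrices $W=yy'^\top$ with mean $S_a$, and $\|W\|\le CK/\beta^2$.

Given the label, $E\|y'\|^2\le CK/\beta$. Averaging over the label,
$$Eyy^\top\preceq S_1+(C/\beta)I\preceq(C'/\beta)I.$$
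Thus $\|EWW^\top\|\le CK/\beta^2$, and the same bound holds for $\|EW^\top W\|$. By (4), asymptotically,
$$\|\hat S_a-S_a\|\le\xi:=C/\sqrt{C_0}.$$
The same argument applies to $\hat T_a$.

**Reconciliation.** By Theorem 1 and (2), one sign of $K\hat Z$ is within Frobenius distance $(C\xi+o(1))K$ of $\phi_1(\Theta)$. Before its sign is chosen, $\hat Z$ is independent of the ratings between rich entities. For small $\xi$, the statistic in step (iii) has a mean of the correct sign and of size at least $K/2$. Its variance is at most $C/\beta\le CK$, so Chebyshev's inequality shows that the sign is asymptotically correct.

It follows that, for any fixed $\delta>0$, a large enough $C_0$ leaves at most $\delta^2K^2$ wrong entries in $\hat\Phi$. Call a column *good* if it has at most $\delta K$ wrong entries. At most $\delta K$ columns are not good.

**Votes.** Fix $k,l$ and a level $g\ne\Theta_{kl}$. Consider the ratings of $u_k$ on the items of $\mathcal N_2$ whose true label is $l$. The number equal to $\Theta_{kl}$, minus the number equal to $g$, is a sum of $|\mathcal N_2|$ independent variables in $\{0,\pm1\}$. Each has mean $\rho\beta/K$ and variance at most $\beta/K$.

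By Bernstein's inequality, this sum is positive except with probability $e^{-c\beta M/K}$. Since $\beta M/K\ge\beta^2M/K\ge C_0\log M$, all votes over true clusters are asymptotically correct. This also holds with all sparse items in place of $\mathcal N_2$.

**Labels.** The matrix $\hat\Phi$ is independent of the labels and ratings of $\mathcal N_2$. For a good column $l$, the statistic in step (iv) has conditional mean $\mathbf 1_{l(m)=l}+O(\delta)+o(1)$, by (2). Choose $\delta$ so that the error is below $1/8$.

Apply (3) with $n=K$ and $s=C/\beta$. Since $\beta K\ge C_0\log M$, a union bound shows that, asymptotically, $\mathcal C_l$ is the true cluster $l$ within $\mathcal N_2$ for every good $l$. So $\tilde\Theta$ is correct on all good columns, and *every* row of $\tilde\Theta$ has at most $\delta K$ errors.

The matrix $\tilde\Theta$ is independent of the labels and ratings of $\mathcal F_2$. The statistic in step (v) therefore has conditional mean $\mathbf 1_{k(u)=k}+O(\delta)+o(1)$. For small $\delta$, the same use of (3) labels all of $\mathcal F_2$ correctly. The four runs label every entity correctly, and the final votes recover $\Theta$. $\square$

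### 5.4 Proof of Theorem 3

We regard a position $e=(u,m)$ as an edge with a user end and an item end. Extend $\chi=\chi_1$ to an orthonormal basis $\chi_1,\dots,\chi_{G-1}$ of the mean-zero scores. Put $X_{e,a}=\chi_a(b_e)$, $e_0=(u_0,m_0)$ and $X_0=X_{e_0,1}$.

For an edge set $F$ with indices $\mathbf a=(a_e)_{e\in F}$, let $\mathrm{cum}_{F,\mathbf a}$ be the joint cumulant of $X_0$ and $(X_{e,a_e})_{e\in F}$.

**Step 1: reduction to cumulants.** Condition on the set $\Omega$ of observed positions. An estimator $f$ of degree $D$ is then a polynomial $Q$ of degree at most $D$ in the variables $\chi_a(r_e)$, affine in the variables of each edge. Given $\mathbf B$, these variables have means $\rho X_{e,a}$. Taylor expansion gives
$$f=\sum_{F\subseteq\Omega,\ \mathbf a}\partial_{F,\mathbf a}Q(\rho X)\prod_{e\in F}\big(\chi_{a_e}(r_e)-\rho X_{e,a_e}\big).$$
Given $\mathbf B$, terms with different $F$ are orthogonal. Each vector $(\chi_a(r_e))_a$ has conditional covariance at least $(1-\rho)I$, because the rating is uniform with probability $1-\rho$. Writing $z_{F,\mathbf a}=E[\partial_{F,\mathbf a}Q(\rho X)]$ and using Jensen's inequality,
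$$E[f^2\mid\Omega]\ge\sum_{F,\mathbf a}(1-\rho)^{|F|}z_{F,\mathbf a}^2 .$$
The moment–cumulant formula, applied to each monomial and grouped by the part containing $X_0$, gives
$$E[fX_0\mid\Omega]=\sum_{F,\mathbf a}\rho^{|F|}\,\mathrm{cum}_{F,\mathbf a}\,z_{F,\mathbf a}.$$
Average over $\Omega$ and apply Cauchy–Schwarz. Since $EX_0=0$ and $\rho<1$,
$$\mathrm{Corr}_D^2\le\sum_{1\le|F|\le D}\ \sum_{\mathbf a}C^{|F|}\Pr(F\subseteq\Omega)\,\mathrm{cum}_{F,\mathbf a}^2 . \tag{10}$$

**Step 2: expanding a cumulant.** Consider the list of $n=|F|+1$ edges formed by $e_0$ and $F$. If $e_0\in F$, it appears twice. For a partition $J$ of the list, define two quantities:

- $\pi(J)$ is the probability that, within each part, all edges have the same pair of cluster labels.
- $w(J)$ is the product, over the parts, of the joint cumulant of that part's scores at one uniform level.

Then $|w(J)|\le(Cn)^n$, and $w(J)=0$ if $J$ has a singleton.

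Conditioning on the labels and using the independence of the entries of $\Theta$, the joint moment of the list is $\sum_Jw(J)\pi(J)$. The same holds for every sublist.

Call two parts adjacent if they share a sparse entity. The product $w(J)\pi(J)$ factors over the connected components of $J$, because rich labels are fixed and sparse labels are independent. The moment–cumulant formula therefore identifies
$$\mathrm{cum}_{F,\mathbf a}=\sum_{J\text{ connected}}w(J)\pi(J).$$
There are at most $n^n$ partitions. Hence $\mathrm{cum}_{F,\mathbf a}^2\le(Cn)^{3n}\sum_J\pi(J)^2$, where the sum runs over connected $J$ without singletons.

**Step 3: counting.** Each part of $J$ has two *sides*: its user ends and its item ends. Link two sides if they contain ends at the same sparse entity, and call the resulting components *groups*. A group is *free* if it has no rich end. Write

- $h$ for the number of groups, and $h_0$ for the number of free groups;
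- $v\ge2$ for the number of sparse entities in the list;
- $t\ge1$ for the number of edges with two sparse ends, including $e_0$;
- $s=n-t$ for the number of other edges.

The event defining $\pi(J)$ says that labels are constant on each group. If $\pi(J)>0$, then the rich ends of each group lie in one cluster, and $\pi(J)=K^{h_0-v}$.

A *pattern* specifies $J$, which ends are rich, and which sparse ends coincide. There are at most $(Cn)^{3n}$ patterns. Each is realized with $\pi(J)>0$ by at most $C^nM^{v-2}K^{h-h_0}$ lists, since $u_0$ and $m_0$ are fixed. So (10) gives
$$\mathrm{Corr}_D^2\le\sum_{n=2}^{D+1}(Cn)^{6n}\max W(\alpha,\beta),\qquad W(\alpha,\beta)=M^{v-2}K^{h+h_0-2v}\alpha^{t-1}\beta^s, \tag{11}$$
where the maximum is over patterns with $n$ edges.

**Step 4: three inequalities.** Every pattern satisfies
$$h\le n/2+1,\qquad h_0\le\min\{h,\ v,\ t+1\},\qquad h+v\le2t+s+2 . \tag{12}$$

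For the first, form the multigraph whose vertices are the groups and whose edges are the parts, each joining the groups of its two sides. It is connected because $J$ is. Thus $h-1\le|J|\le n/2$.

For the second, $h_0\le h$ and $h_0\le v$ are immediate. Root a spanning tree of the multigraph at the group containing $u_0$. A group with a child either has at least two sides, or is the root with a single side containing $u_0$. In both cases, each of its sides contains a sparse end. The part joining a free child to its parent therefore contains an edge with two sparse ends. Different children use different parts, so $h_0-1\le t$.

For the third, consider a group with $j$ sides and $v'$ sparse entities. The incidence graph of these sides and entities is connected, so the group has at least $j+v'-1$ sparse ends. There are at most $2t+s$ sparse ends in total. Summing over the groups,
$$2t+s\ge2|J|+v-h\ge h+v-2.$$

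**Step 5: bounding $W$.** Write $M=K^\mu$, $\alpha_*=K^{-x}$ and $\beta_*=K^{-y}$. Then
$$\log_KW(\alpha_*,\beta_*)=\Lambda(\mu,x,y):=\mu(v-2)+h+h_0-2v-x(t-1)-ys .$$
The function $\Lambda$ is affine, nondecreasing in $\mu$, and nonincreasing in $x$. By (12), it is nonpositive at four points:

| $(\mu,x,y)$ | Bounds used | $\Lambda$ is at most |
|---|---|---|
| $(1,\frac12,\frac12)$ | $h\le n/2+1,\ h_0\le v$ | $-1/2$ |
| $(2,1,1)$ | $h_0\le h\le n/2+1$ | $-1$ |
| $(2,\frac32,\frac12)$ | $h\le n/2+1,\ h_0\le t+1$ | $-1/2$ |
| $(3,3,1)$ | $h+v\le2t+s+2,\ h_0\le t+1$ | $0$ |

The hypotheses on $\alpha_*,\beta_*$ say that $\frac12\le y\le1$, $x\ge y$, and
$$\mu\le\min\Big\{1+2y,\ x+y,\ 1+\frac{x+y}2\Big\}.$$
If $x>3y$, lower $x$ to $3y$, which preserves these constraints. Then raise $\mu$ to $\min\{x+y,\,1+(x+y)/2\}$. Neither change decreases $\Lambda$.

If $x+y\le2$, the new point is a convex combination of the first three points in the table. Otherwise it is a convex combination of the last three. Hence $W(\alpha_*,\beta_*)\le1$.

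It follows that $W(\alpha,\beta)\le M^{-\epsilon(n-1)}\le M^{-\epsilon n/2}$. For $D\le M^{\epsilon/25}$ and large $M$, the $n$-th term of (11) is at most $M^{-\epsilon n/4}$. Summing over $n\ge2$ proves the theorem. $\square$

### 5.5 Proof of Theorem 4

**(i)** Take $\beta=CN_*\log M/(KM)$ and $\alpha=\beta K/M$, with $C$ large. Then $\beta=o(1)$ and $N=O(N_*\log M)$. Both $\beta K$ and $\beta M/K$ are at least $C\log M$.

If $K\le\sqrt M$, then $N_*\ge\sqrt{MK^3}$, and Theorem 2 applies.

Otherwise $N_*\ge M\sqrt K$, so $\beta^2K\ge C\log M$, and pairwise comparison as in [1] suffices. Run step (i) of SRR. Assign each sparse user $u$ to the cluster $k$ that maximizes $\sigma^1_{u,u_k}(\{m_1,\dots,m_K\})$, and treat items likewise. By (2), and (3) with $n=K$ and $s=O(\beta^{-2})$, all labels are asymptotically correct. The votes analyzed in Section 5.3 then recover $\Theta$.

**(ii)** There are three cases.

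Suppose $N_*=M$. Then $u_0$ asymptotically has no observed rating. On that event, reveal $\Theta$ and all other labels. The conditional mean of $\chi(b_{u_0m_0})$ is the average of $\chi$ over one column of $\Theta$, which has second moment $1/K$. Thus every estimator has vanishing correlation.

Suppose $N_*=K^2$. The expected number of observed ratings in the block containing $(u_0,m_0)$ is $O(N/K^2)=o(1)$. When there are none, $b_{u_0m_0}$ is uniform even given $\mathbf R$ and all labels. Again every estimator has vanishing correlation.

Otherwise $N_*=Md$, where $d=\min\{\sqrt K,\sqrt{K^3/M}\}\ge1$. The values $\alpha_*=d/M$ and $\beta_*=d/K$ satisfy (1). The bound on $N$ forces $\alpha\le CM^{-\epsilon}\alpha_*$ and $\beta\le CM^{-\epsilon}\beta_*$, so Theorem 3 applies with $\epsilon/2$. $\square$

## 6. Conclusion

With random blocks and at least three rating levels, the agreement of user-based and item-based predictions identifies the preferences stably. This lets information-rich entities be used well below the point where pairwise matching fails, down to the exponent at which low-degree estimators fail.

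Several cases remain open. For two rating levels, Theorem 3 holds but the second equation is unavailable, and we do not know whether $\sqrt{MK^3}$ can be attained. Our guarantees concern random blocks rather than all separable preference matrices. Finally, Theorem 4 settles the exponent of the total number of ratings, but not the status of every pair $(\alpha,\beta)$.
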